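# The Price of Conditioning for Confidence Intervals in Infinite-Order Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence interval for a conditional mean should be valid given the recent observations on which that mean depends. Beutner, Heinemann and Smeekes showed that this costs nothing asymptotically in weakly dependent models with finitely many parameters. We show that it does have a cost with infinitely many parameters, and we determine that cost. We consider Gaussian autoregressions with coefficients $|\theta_j|\le Bj^{-a}$, where $a>3/2$ and $B\sum_j j^{-a}<1$, and confidence levels above $7/8$. Coverage given the last $k\le T/2$ observations may fail with probability at most $\delta\le1/16$. We find the minimax median length, up to constants, for all such $k$ and $\delta$. It ranges from $T^{-(2a-1)/(4a)}$ without conditioning to $T^{-(a-1)/(2a-1)}$ for almost sure validity given a long window. Once the window is long enough to fix the conditional mean, intervals with the unconditional rate are conditionally invalid at a generic fixed process, while any slower rate is attainable. Given a long window, valid intervals can be of smaller order at a finite-order autoregression if and only if $\log(1/\delta)=o(T^{1/(4a-1)})$. Sample splitting attains all these rates, and a second, independent process does not improve them.

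## 1 Introduction

The conditional mean of a time series depends on the parameters and on the recent observations. A confidence interval for it should hold these observations fixed and still account for the error in estimating the parameters. Beutner, Heinemann and Smeekes (2017), henceforth BHS, achieve both by splitting the sample. The conditional coverage of their interval converges in probability to the nominal level, and its length agrees asymptotically with that of the standard interval. In their framework, conditioning is therefore free. Two restrictions stand out: the parameter has finite dimension, and coverage is guaranteed only outside a set of paths whose probability vanishes at an unspecified speed. This paper determines how far these restrictions can be relaxed.

The question is natural for autoregressions of infinite order, where the assumption of two independent processes that BHS set out to replace has long been used (Shibata, 1980; Lewis and Reinsel, 1985). For this model, Berk (1974) studies least squares with a growing order, and Goldenshluger and Zeevi (2001) give finite-sample risk bounds. Ing and Wei (2003, 2005) prove that the mean squared prediction error is asymptotically the same whether one predicts the observed series or an independent copy. These results do not address coverage given the observed path. Phillips (1979) and Kabaila (1999) do condition on the path, as do Beutner et al. (2019), but in parametric models. Recent work on conformal intervals, such as Zhai et al. (2026), targets a future observation rather than its conditional mean.

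The closest results come from nonparametric regression, which has two separate theories. For a fixed linear functional, Donoho (1994) finds the optimal length, and Low (1997) and Cai and Low (2004) show that honest intervals cannot adapt to unknown smoothness. Cai and Hall (2006) treat the corresponding estimation problem in functional regression. For confidence balls the rates are different and some adaptation is possible (Robins and van der Vaart, 2006; Cai and Low, 2006). Cai et al. (2014) recover adaptation for bands by allowing them to miss the function on a small set. The exponents at the two extremes of our results are the ones familiar from these theories.

This paper shows that conditional intervals pass continuously from one theory to the other, and it gives matching bounds along the whole way. We work with Gaussian autoregressions whose coefficients decay polynomially. Theorem 1 gives the minimax length as a function of the number of observations conditioned upon and of the probability with which conditional coverage may fail. Theorem 2 shows that the conclusion of BHS cannot hold at the unconditional rate once the conditioning fixes the target, even without any uniformity in the parameter. Theorem 3 locates the threshold at which adaptation becomes impossible. To our knowledge these are the first lower bounds on the cost of conditional validity in this model. They apply to all intervals, including those that use two independent processes.

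Several of our tools are borrowed: the backward representation of an autoregression (Thombs and Schucany, 1990), chi-square bounds for mixtures (Ingster and Suslina, 2003), the estimation of a squared bias (Robins and van der Vaart, 2006), and category arguments for confidence sets (Giné and Nickl, 2010). The main new step is Lemma 4, which shifts a prior in a direction chosen by the observations conditioned upon.

Section 2 sets up the model and the intervals. Section 3 gives the minimax length and the result for fixed processes, and Section 4 treats adaptation. Section 5 concludes. Appendix A proves the theorems from five lemmas, which are proved in Appendix B.

## 2 General Setup

### 2.1 The Prediction Function

We observe $X_{1:T}=(X_1,\dots,X_T)'$ from the stationary solution of
$$X_t=\sum_{j\ge1}\theta_jX_{t-j}+\varepsilon_t,\qquad \varepsilon_t\overset{iid}{\sim}N(0,1).$$
The following assumption is in force throughout.

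**Assumption 1.** *(Model)* The parameter lies in $\Theta_a=\{\theta:|\theta_j|\le Bj^{-a}\text{ for all }j\}$, where $a>3/2$ and $B>0$ are fixed and $b:=B\sum_j j^{-a}<1$.

The spectral density is continuous and positive, so the process is strongly mixing (Kolmogorov and Rozanov, 1960). Our negative results are thus not caused by a lack of weak dependence.

Write $V_j=X_{T+1-j}$ for the series in reverse order. The object of interest is the conditional mean
$$\psi_{T+1}=\sum_{j\ge1}\theta_jV_j .$$

**Example 1.** Take $a=2$ and $B=0.6$. Then $\Theta_a$ contains every AR(1) with $|\beta|\le0.6$, for which $\psi_{T+1}=\beta X_T$. If the order is known, the BHS interval has length of order $T^{-1/2}$. We ask what can be achieved when only Assumption 1 is known.

### 2.2 Conditional Validity

An *interval* $I$ is a closed, possibly unbounded interval with measurable endpoints. It may depend on $X_{1:T}$ and on a sample $Y_{1:T}$ from an independent copy of the process. We allow $Y_{1:T}$ in all lower bounds and never use it in upper bounds.

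Let $\mathcal I_k=\sigma(V_1,\dots,V_k)$, with $\mathcal I_0$ trivial. In the notation of BHS, $T_P=T-k+1$. The conditional coverage is
$$\Pi_\theta(I)=\mathbb P_\theta[\psi_{T+1}\in I\mid\mathcal I_k].$$
Fix a level $1-\gamma$ with $0<\gamma<1/8$.

**Definition 1.** *(Validity)* An interval is $(k,\delta)$*-valid* if $\mathbb P_\theta[\Pi_\theta(I)<1-\gamma]\le\delta$ for every $\theta\in\Theta_a$.

For $k=0$ this is unconditional coverage. Letting $\delta\to0$ corresponds to the convergence in probability in BHS. The case $\delta=0$ requires coverage for almost every realization of the window.

**Definition 2.** *(Optimal Length)* Let $\ell_\theta(I)=\inf\{x:\mathbb P_\theta[|I|\le x]\ge1/2\}$ be the median length. For $\Theta'\subseteq\Theta_a$ put
$$L_T(k,\delta;\Theta')=\inf_{I\ (k,\delta)\text{-valid}}\ \sup_{\theta\in\Theta'}\ell_\theta(I).$$

Validity is always required on all of $\Theta_a$, while length is evaluated on $\Theta'$. Lower bounds for the median also bound the expected length, up to a factor of two.

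### 2.3 Sample-split Estimation

Let $n=\lfloor T/8\rfloor$. For an order $p$, put $N=n-p$, $Z_t=(X_{t-1},\dots,X_{t-p})'$ and
$$\hat\Gamma=\frac1N\sum_{t=p+1}^nZ_tZ_t',\qquad \hat\theta=\hat\Gamma^{-1}\frac1N\sum_{t=p+1}^nZ_tX_t,\qquad \hat\psi_p=\hat\theta'V_{1:p}.$$
All our intervals are centered at $\hat\psi_p$. The choice of $n$ affects only constants. The usual normal interval is
$$I^{SPL}_p=\Big[\hat\psi_p\pm\Phi^{-1}(1-\gamma/2)\sqrt{V_{1:p}'\hat\Gamma^{-1}V_{1:p}/N}\Big].$$

## 3 The Price of Conditioning

### 3.1 Minimax Length

Define
$$\lambda=\min\{\log(1/\delta),\,T^{1/(2a-1)}\},\qquad p_T=\max\Big\{T^{1/(2a)},\ \min\big\{k,\,(\lambda T)^{1/(2a)}\big\}\Big\},$$
with $\log(1/0)=\infty$. Note that $p_T\le T^{1/(2a-1)}=o(\sqrt T)$.

**Theorem 1.** *(Minimax Length)* *For all sufficiently large $T$, all $0\le k\le T/2$ and all $0\le\delta\le1/16$,*
$$L_T(k,\delta;\Theta_a)\asymp\sqrt{p_T/T}.$$
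*The implied constants and the threshold for $T$ depend only on $a,B,\gamma$. A sample-split interval of order $\lceil p_T\rceil$ attains the upper bound.*

The unconditional rate is
$$\rho_T=T^{-(2a-1)/(4a)}.$$
Conditioning on $O(T^{1/(2a)})$ observations is free, even with $\delta=0$. For a long window, meaning $k\ge T^{1/(2a-1)}$, the optimal length is of order $\lambda^{1/(4a)}\rho_T$. At $\delta=0$ this equals $T^{-(a-1)/(2a-1)}$, a polynomial loss.

The formula has a simple explanation. The omitted lags contribute a Gaussian bias with variance of order $p^{1-2a}$. After conditioning on a long window this bias no longer averages out, and one must guard against windows that inflate its square by a factor $\log(1/\delta)$. Balancing against the estimation variance $p/T$ gives $p=(\lambda T)^{1/(2a)}$. The inflation stops at a factor of order $p$, where the window is fully aligned with the omitted coefficients. The lower bound shows that no procedure can avoid this loss by recognizing the unfavourable windows.

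### 3.2 Failure at a Fixed Process

BHS prove validity for each fixed parameter, so one might suspect that the loss comes from the uniformity in Definition 1. It does not.

Their Assumption 1.e requires observations outside the window to have a negligible effect on the target. Setting these observations to zero changes the target by $\sum_{j>k}\theta_jV_j$. The largest variance of this sum over $\Theta_a$ is of order $k^{1-2a}$. The change is therefore $o_p(\rho_T)$ for every $\theta\in\Theta_a$ exactly when
$$k_T/T^{1/(2a)}\to\infty. \tag{3.1}$$

Give $\Theta_a$ the $\ell^1$ metric, which makes it compact. A set is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem its complement is dense.

**Theorem 2.** *(Fixed Processes)*

*(a) Let $k=k_T\le T$ satisfy (3.1), and let $\{I_T\}$ be any sequence of intervals. The set of $\theta\in\Theta_a$ at which both*
$$|I_T|=O_p(\rho_T)\qquad\text{and}\qquad\mathbb P_\theta[\Pi_\theta(I_T)<7/8]\to0$$
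*hold is meagre. In particular, if $|I_T|=O_p(\rho_T)$ at every $\theta$, then $\Pi_\theta(I_T)\overset p\to1-\gamma$ fails for all $\theta$ outside a meagre set.*

*(b) Let $k_T\le T/2$, and let $p/T^{1/(2a)}\to\infty$ with $p\le T^{1/(2a-1)}$. Then $\Pi_\theta(I_p^{SPL})\overset p\to1-\gamma$ and $|I^{SPL}_p|=O_p(\sqrt{p/T})$, uniformly over $\Theta_a$.*

Thus the conclusion of Theorem 2 of BHS extends to this model at every rate slower than $\rho_T$. Under (3.1) it does not extend at the rate $\rho_T$ itself. A window that fixes the target is never free.

## 4 Adaptive Intervals

One may hope that an interval valid on $\Theta_a$ becomes shorter when the data come from a simpler model. Define
$$p_T^\circ=\min\big\{\lambda T^{1/(4a-1)},\ (\lambda T)^{1/(2a)}\big\}.$$
The first term is the smaller one exactly when $\lambda\le T^{1/(4a-1)}$.

**Theorem 3.** *(Adaptation)* *The following hold for all sufficiently large $T$, uniformly in $T^{1/(2a-1)}\le k\le T/2$ and $0\le\delta\le1/16$.*

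*(a) For each fixed $\theta^0\in\Theta_a$ with finitely many nonzero coefficients,*
$$L_T(k,\delta;\{\theta^0\})\asymp\sqrt{p^\circ_T/T}.$$
*The interval attaining the upper bound does not depend on $\theta^0$.*

*(b) For each fixed $a'>a$, with $\Theta_{a'}$ defined using the same $B$,*
$$L_T(k,\delta;\Theta_{a'})\asymp\sqrt{\max\{p^\circ_T,\,(\lambda T)^{1/(2a')}\}/T}.$$

For fixed $\delta>0$, the minimax rate of $\Theta_{a'}$ is attainable exactly when $a'\le2a-1/2$, as for confidence balls. The gain at a finite-order model shrinks as $\delta$ decreases. It is unbounded if and only if $\log(1/\delta)=o(T^{1/(4a-1)})$. Beyond that threshold, every valid interval has at least the worst-case order of length even when the data are white noise.

**Example 1.** *(continued)* For $a=2$ and a long window, the optimal lengths are as follows.

| Failure probability $\delta$ | Worst case over $\Theta_2$ | At an AR(1) |
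|---|---|---|
| fixed and positive | $T^{-3/8}$ | $T^{-3/7}$ |
| $1/T$ | $T^{-3/8}(\log T)^{1/8}$ | $T^{-3/7}(\log T)^{1/2}$ |
| $\exp(-T^{1/7})$ | $T^{-5/14}$ | $T^{-5/14}$ |
| $0$ | $T^{-1/3}$ | $T^{-1/3}$ |

## 5 Conclusion

In Gaussian autoregressions with polynomially decaying coefficients, conditioning on enough observations to fix the conditional mean has an unavoidable cost. This cost is arbitrarily small for validity in probability and polynomial for almost sure validity. Sample splitting is rate optimal throughout, so a second independent process offers no gain in rate.

Our results concern rates, and we do not identify optimal constants. The intervals attaining Theorems 1 and 3 are conservative and use $a$ and $B$, and also $a'$ in Theorem 3(b). They equal the real line on an event of vanishing probability. The lower bounds of Theorems 1 and 3 carry over to any model containing ours, but we have proved the upper bounds only for Gaussian innovations and $a>3/2$.

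## References

Berk, K. N. (1974). Consistent autoregressive spectral estimates. *Annals of Statistics* 2, 489–502.

Beutner, E., A. Heinemann, and S. Smeekes (2017). A justification of conditional confidence intervals. arXiv:1710.00643.

Beutner, E., A. Heinemann, and S. Smeekes (2019). A general framework for prediction in time series models. arXiv:1902.01622.

Cai, T. T. and P. Hall (2006). Prediction in functional linear regression. *Annals of Statistics* 34, 2159–2179.

Cai, T. T. and M. G. Low (2004). An adaptation theory for nonparametric confidence intervals. *Annals of Statistics* 32, 1805–1840.

Cai, T. T. and M. G. Low (2006). Adaptive confidence balls. *Annals of Statistics* 34, 202–228.

Cai, T. T., M. G. Low, and Z. Ma (2014). Adaptive confidence bands for nonparametric regression functions. *Journal of the American Statistical Association* 109, 1054–1070.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

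Giné, E. and R. Nickl (2010). Confidence bands in density estimation. *Annals of Statistics* 38, 1122–1170.

Goldenshluger, A. and A. Zeevi (2001). Nonasymptotic bounds for autoregressive time series modeling. *Annals of Statistics* 29, 417–444.

Ing, C.-K. and C.-Z. Wei (2003). On same-realization prediction in an infinite-order autoregressive process. *Journal of Multivariate Analysis* 85, 130–155.

Ing, C.-K. and C.-Z. Wei (2005). Order selection for same-realization predictions in autoregressive processes. *Annals of Statistics* 33, 2423–2474.

Ingster, Yu. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Kabaila, P. (1999). The relevance property for prediction intervals. *Journal of Time Series Analysis* 20, 655–662.

Kolmogorov, A. N. and Yu. A. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications* 5, 204–208.

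Lewis, R. and G. C. Reinsel (1985). Prediction of multivariate time series by autoregressive model fitting. *Journal of Multivariate Analysis* 16, 393–411.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

Phillips, P. C. B. (1979). The sampling distribution of forecasts from a first-order autoregression. *Journal of Econometrics* 9, 241–261.

Robins, J. and A. van der Vaart (2006). Adaptive nonparametric confidence sets. *Annals of Statistics* 34, 229–253.

Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Annals of Statistics* 8, 147–164.

Thombs, L. A. and W. R. Schucany (1990). Bootstrap prediction intervals for autoregression. *Journal of the American Statistical Association* 85, 486–492.

Zhai, P. S., M. Cheng, and W. B. Wu (2026). Valid and efficient split conformal regression for time series. arXiv:2609.33866.

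## Appendix A: Lemmas and Proofs of Theorems

Constants $c,C$ depend only on $a,B$ and, where these appear, on $\gamma,a'$. The symbols $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ denote the Euclidean, $\ell^1$, operator and Frobenius norms. Finite vectors are padded with zeros, and $\theta_{>p}=(\theta_j)_{j>p}$.

Let $r_j$ be the autocovariances and $\Gamma_\theta$ the covariance matrix of a block of consecutive observations. Define $\theta^{(p)}\in\mathbb R^p$ and $D_p$ by
$$\mathbb E_\theta[\psi_{T+1}\mid V_{1:p}]=\theta^{(p)\prime}V_{1:p},\qquad D_p=\psi_{T+1}-\theta^{(p)\prime}V_{1:p}.$$
Finally, put $m=\lfloor T/2\rfloor$, $E_1=X_{1:n}$ and $E_2=X_{2n+1:3n}$.

### A.1 Lemmas

**Lemma 1.** *The following hold for all $\theta,\tilde\theta\in\Theta_a$.*

*(i) The eigenvalues of $\Gamma_\theta$ lie in $[1/4,(1-b)^{-2}]$, and $|r_j|\le Cj^{-a}$ for $j\ge1$.*

*(ii) We have $\|\Gamma_\theta-\Gamma_{\tilde\theta}\|_{op}\le C\|\theta-\tilde\theta\|_1$. The Kullback–Leibler divergence between the two laws of $l$ consecutive observations is at most $Cl\|\theta-\tilde\theta\|^2$.*

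*(iii) $D_p$ is independent of $V_{1:p}$. Moreover,*
$$\operatorname{Var}(D_p)+\|\theta^{(p)}-\theta\|^2\le C\|\theta_{>p}\|^2\le Cp^{1-2a},\qquad\|\theta^{(p)}-\theta\|_1\le Cp^{1-a}.$$

**Lemma 2.** *Fix $K_0>0$. The total variation distance between the conditional law of $(E_1,E_2)$ given $V_{1:m}=v$ and the product of their stationary laws tends to zero, uniformly in $\theta\in\Theta_a$ and $\|v\|^2\le K_0T$.*

**Lemma 3.** *The following hold uniformly in $\theta\in\Theta_a$, $1\le p\le\lceil T^{1/(2a-1)}\rceil$ and nonrandom $u\in\mathbb R^p\setminus\{0\}$.*

*(i) $\|\hat\Gamma-\Gamma_\theta\|_{op}=o_p(1)$, $\ \|\hat\theta-\theta^{(p)}\|=O_p(\sqrt{p/T})$ and $u'(\hat\theta-\theta^{(p)})=O_p(\|u\|/\sqrt T)$.*

*(ii) If $p\to\infty$, then $\sqrt N\,u'(\hat\theta-\theta^{(p)})/(u'\hat\Gamma^{-1}u)^{1/2}\overset d\to N(0,1)$.*

The last two lemmas use the following prior. Let $\theta^0\in\Theta_a$ vanish beyond lag $q$, let $J=\{q+1,\dots,2q\}$ and let $0<\tau\le B(2q)^{-a}$. For $\xi\in\mathbb R^J$ define $\theta(\xi)\in\Theta_a$ by
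$$\theta(\xi)_j=\tau\tanh(\xi_j)\quad(j\in J),\qquad\theta(\xi)_j=\theta^0_j\quad(j\notin J).$$
Write $\mathbf D=(V_{1:T},Y_{1:T})$ for the data. Let $M$ be the law of $(\xi,\mathbf D)$ when $\xi$ is standard Gaussian and $\mathbf D$ is drawn from $\mathbb P_{\theta(\xi)}$.

**Lemma 4.** *There are $\epsilon\in(0,1]$, $c_0>0$ and $q_0\ge2$, depending only on $a,B$, with the following property. Let $q_0\le q\le\sqrt T$, $0<\nu\le q$ and $T\tau^2\nu\le\epsilon$. Let $k\le T$ and $\delta\le1/16$, and suppose that $\mathbb P_{\theta(\xi)}[\Pi_{\theta(\xi)}(I)<7/8]\le\delta$ for every $\xi$. If either*

*(A) $\nu\le\epsilon$, or*

*(B) $2q\le k$ and $\nu\le\epsilon\log(1/\delta)$,*

*then $M\big[|I|\ge c_0\tau\sqrt{q\nu}\big]\ge0.59$.*

**Lemma 5.** *There is $\kappa\in(0,1]$, depending only on $a,B$, with the following property. If $T^{2/(4a-1)}\le q\le\sqrt T$, $\tau=\kappa B(2q)^{-a}$ and $T$ is large, then the laws of $\mathbf D$ under $M$ and under $\mathbb P_{\theta^0}$ are within total variation distance $0.05$.*

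### A.2 Proofs of Theorems

**Proof of Theorem 1.** *Lower bound.* Apply Lemma 4 with
$$\theta^0=0,\qquad q=\lfloor p_T/2\rfloor,\qquad\tau=B(2q)^{-a},\qquad\nu=\epsilon q^{2a}/T.$$
We have $T\tau^2\nu\le\epsilon$ because $B<1$, and $\nu\le q\le\sqrt T$ because $q^{2a-1}\le T$. If $p_T=T^{1/(2a)}$, then (A) holds. Otherwise $2q\le k$ and $q^{2a}\le\lambda T$, so (B) holds. Since $\tau^2q\nu\asymp p_T/T$, some $\theta(\xi)$ gives probability at least $0.59$ to the event $|I|\ge c\sqrt{p_T/T}$.

*Upper bound.* Let $p=\lceil p_T\rceil$, $K_0=2+2(1-b)^{-2}$ and
$$G=\Big\{\sum_{j\le l}V_j^2\le K_0l\ \text{ for all }p\le l\le m\Big\}. \tag{A.1}$$
By Lemma 1(i), $\sum_{j\le l}V_j^2$ has mean at most $(1-b)^{-2}l$ and variance at most $Cl$. Chebyshev's inequality at $l=2^ip$, $i\ge0$, gives $\mathbb P_\theta[G^c]\le C/p$.

Take $I=[\hat\psi_p\pm2K\sqrt{p/T}]$ on $G$ and $I=\mathbb R$ otherwise, where $K$ is a large constant. This interval has the required median length. To prove validity, write
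$$\hat\psi_p-\psi_{T+1}=(\hat\theta-\theta^{(p)})'V_{1:p}-D_p. \tag{A.2}$$
On $G$, Lemmas 2 and 3(i) show that the first term exceeds $K\sqrt{p/T}$ in absolute value with probability at most $\gamma/2$, given $V_{1:m}$. Since $k\le m$, it remains to show that
$$\mathbb P_\theta\big[G\cap\{|D_p|>K\sqrt{p/T}\}\mid\mathcal I_k\big]\le\gamma/2 \tag{A.3}$$
outside an event of probability $\delta$. Put $\sigma^2=\operatorname{Var}(D_p)\le Cp^{1-2a}$. As $p^{2a}\ge T$, we have $\sigma^2\le Cp/T$.

*Case 1: $k\le p$.* Here $D_p$ is independent of $\mathcal I_k$, and Chebyshev's inequality gives (A.3) almost surely.

*Case 2: $k>p$ and $\lambda=\log(1/\delta)$.* The variable $\mathbb E_\theta[D_p\mid\mathcal I_k]$ is centered Gaussian with variance at most $\sigma^2$, and $\operatorname{Var}(D_p\mid\mathcal I_k)\le\sigma^2$. Hence
$$\mathbb E_\theta[D_p^2\mid\mathcal I_k]\le(2\lambda+1)\sigma^2\quad\text{outside an event of probability }\delta. \tag{A.4}$$
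Since $k>p$ forces $p^{2a}\ge\lambda T$, we have $\lambda\sigma^2\le Cp/T$, and (A.3) follows.

*Case 3: $k>p$ and $\lambda=T^{1/(2a-1)}$.* Now $p^{2a-1}\ge T$. Write
$$D_p=(\theta_{1:p}-\theta^{(p)})'V_{1:p}+\sum_{p<j\le m}\theta_jV_j+U,\qquad U=\sum_{j>m}\theta_jV_j.$$
On $G$ the first term is at most $Cp^{1-a}$ in absolute value, by Lemma 1(iii). So is the second, by the Cauchy–Schwarz inequality on each block $(2^ip,2^{i+1}p]$. Gaussian conditioning gives, on $G$,
$$\mathbb E_\theta[U^2\mid V_{1:m}]\le\operatorname{Var}(U)\,\big(1+V_{1:m}'\Gamma_\theta^{-1}V_{1:m}\big)\le CT^{2-2a}.$$
Thus $\mathbb E_\theta[D_p^2\mid V_{1:m}]\le Cp^{2-2a}\le Cp/T$ on $G$, and (A.3) holds almost surely. ∎

**Proof of Theorem 2.** Consider (a). Put $c_1=c_0B2^{-a}\sqrt{\epsilon/2}$. For each integer $K\ge1$, choose $\Lambda_K\ge\log16$ with $c_1\Lambda_K^{1/(4a)}>K$. Let $F_{K,T_0}$ be the set of $\theta\in\Theta_a$ such that, for all $T\ge T_0$,
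$$\mathbb P_\theta[|I_T|\le K\rho_T]\ge1/2\qquad\text{and}\qquad\mathbb P_\theta[\Pi_\theta(I_T)<7/8]\le e^{-\Lambda_K}.$$
Every $\theta$ with the two properties in (a) lies in some $F_{K,T_0}$. We show that each of these sets is closed and has empty interior.

Fix $T$ and let $\theta_i\to\theta$ in $\ell^1$. The covariance matrix of $(\mathbf D,\psi_{T+1})$ converges, and that of $\mathbf D$ is nonsingular. The density of $\mathbf D$, and its conditional density given $V_{1:k}=v$, therefore converge in $L^1$. In particular the first condition is closed.

The conditional law of $\psi_{T+1}$ given $\mathbf D$ converges weakly. Since $I_T$ is closed, the portmanteau theorem and Fatou's lemma give $\limsup_i\Pi_{\theta_i}(I_T)\le\Pi_\theta(I_T)$ at every $v$. A second use of Fatou's lemma yields
$$\mathbb P_\theta[\Pi_\theta(I_T)<7/8]\le\liminf_i\mathbb P_{\theta_i}[\Pi_{\theta_i}(I_T)<7/8].$$
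Hence $F_{K,T_0}$ is closed.

Suppose that it contains a ball. Truncating the center at a sufficiently high lag gives a $\theta^0$ such that, for all large $q$, every $\theta(\xi)$ lies in the ball. Take
$$q=\lfloor(\Lambda_KT)^{1/(2a)}\rfloor,\qquad\tau=B(2q)^{-a},\qquad\nu=\epsilon q^{2a}/T,\qquad\delta=e^{-\Lambda_K}.$$
For large $T$, (3.1) gives $2q\le k_T$, so Lemma 4(B) applies. At some $\theta(\xi)$ we then have $|I_T|\ge c_1\Lambda_K^{1/(4a)}\rho_T>K\rho_T$ with probability at least $0.59$. This contradicts the definition of $F_{K,T_0}$.

Consider (b). Since $V_{1:p}'\Gamma_\theta^{-1}V_{1:p}\sim\chi^2_p$, Lemma 3(i) gives $V_{1:p}'\hat\Gamma^{-1}V_{1:p}/p\overset p\to1$. This proves the claim about length.

On the event (A.1), Lemmas 2 and 3(ii) show that the studentized first term of (A.2) is asymptotically standard normal given $V_{1:m}$, uniformly in the conditioning value. The studentized second term is $O_p(\sqrt{Tp^{-2a}})=o_p(1)$. Therefore
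$$\sup_\theta\mathbb E_\theta\Big|\mathbb P_\theta[\psi_{T+1}\in I_p^{SPL}\mid V_{1:m}]-(1-\gamma)\Big|\to0.$$
By Jensen's inequality the same holds with $\mathcal I_k$ in place of $V_{1:m}$. ∎

**Proof of Theorem 3.** *Lower bounds.* For (a), take $\tau$ as in Lemma 5, with
$$q=\max\big\{\lceil T^{2/(4a-1)}\rceil,\ \lfloor(\lambda T)^{1/(2a)}/2\rfloor\big\},\qquad\nu=\epsilon\min\{\lambda,\,q^{2a}/T\}.$$
For large $T$, the lag $q$ exceeds the order of $\theta^0$, and $2q\le T^{1/(2a-1)}\le k$. Lemmas 4(B) and 5 give
$$\mathbb P_{\theta^0}\big[|I|\ge c_0\tau\sqrt{q\nu}\big]\ge0.54,\qquad T\tau^2q\nu\asymp\min\{\lambda Tq^{1-2a},\,q\}.$$
If $\lambda\le T^{1/(4a-1)}$, then $q\asymp T^{2/(4a-1)}$ and the minimum is of order $\lambda T^{1/(4a-1)}$. Otherwise $q\asymp(\lambda T)^{1/(2a)}$ and the minimum is of order $q$. In both cases it is of order $p_T^\circ$.

For (b), part (a) with $\theta^0=0$ gives the term $p_T^\circ$. If $\lambda<T^{1/(2a'-1)}$, then $\lambda=\log(1/\delta)$, and Theorem 1 applied to $\Theta_{a'}$ gives the term $(\lambda T)^{1/(2a')}$. Otherwise that term is redundant, since $(\lambda T)^{1/(2a')}\le\lambda\le p_T^\circ$.

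*Upper bounds.* If $\lambda\ge T^{1/(4a-1)}$, the interval of Theorem 1 suffices. Assume the contrary, so that $\lambda=\log(1/\delta)$. Put
$$q=\lceil T^{2/(4a-1)}\rceil,\qquad p=\lceil(\lambda T)^{1/(2a')}\rceil\le q.$$
Let $\tilde\theta_1$ and $\tilde\theta_2$ be the least squares fits of order $q$ from $E_1$ and $E_2$. Define
$$\hat Q=\sum_{p<j\le q}\tilde\theta_{1j}\tilde\theta_{2j},\qquad\hat R^2=\max\{\hat Q,0\}+\frac{\sqrt q}T,\qquad R^2=\|\theta_{>p}\|^2+\frac{\sqrt q}T.$$

We first compare $\hat R$ with $R$. Let $w$, $\Delta_1$ and $\Delta_2$ consist of the coordinates $p<j\le q$ of $\theta^{(q)}$, $\tilde\theta_1-\theta^{(q)}$ and $\tilde\theta_2-\theta^{(q)}$. Lemma 1(iii) and $q^{1-2a}\le\sqrt q/T$ give $R^2\asymp\|w\|^2+\sqrt q/T$. If $E_1$ and $E_2$ are independent, Lemma 3(i) gives
$$\hat Q-\|w\|^2=w'\Delta_1+w'\Delta_2+\Delta_1'\Delta_2=O_p\big(\|w\|/\sqrt T+\sqrt q/T\big).$$
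For the last term, condition on $\Delta_2$ and use $\|\Delta_2\|=O_p(\sqrt{q/T})$.

For any $K'$ we have $K'\|w\|/\sqrt T\le\|w\|^2/2+K'^2/(2T)$. By Lemma 2 there is therefore a constant $K_1$ such that, on the event $G$ of (A.1),
$$\mathbb P_\theta\big[R/K_1\le\hat R\le K_1R\mid V_{1:m}\big]\ge1-\gamma/3. \tag{A.5}$$

Take $I=[\hat\psi_p\pm K(\sqrt{p/T}+\sqrt\lambda\,\hat R)]$ on $G$ and $I=\mathbb R$ otherwise. The first term of (A.2) is controlled as before, now with error probability $\gamma/3$. Since $\operatorname{Var}(D_p)\le CR^2$, (A.4) shows that
$$\mathbb P_\theta\big[|D_p|>(K/K_1)\sqrt\lambda\,R\mid\mathcal I_k\big]\le\gamma/3$$
for large $K$, outside an event of probability $\delta$. Together with (A.5), this proves $(k,\delta)$-validity on $\Theta_a$.

If $\|\theta_{>p}\|^2\le Cp^{1-2a'}$, then (A.5) bounds the squared median length by
$$C\big(p/T+\lambda R^2\big)\le C\big(p+\lambda T^{1/(4a-1)}\big)/T.$$
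This proves (b). For (a), take $a'=2a$. Then $p\le2\lambda T^{1/(4a-1)}$, and $\theta^0_{>p}=0$ for large $T$. ∎

## Appendix B: Additional Proofs

We use one standard fact repeatedly. For two Gaussian laws whose covariance eigenvalues lie in $[c,C]$, the Kullback–Leibler divergence is at most a constant times
$$\|\mu-\tilde\mu\|^2+\|\Sigma-\tilde\Sigma\|_F^2. \tag{B.1}$$

**Proof of Lemma 1.** The spectral density, multiplied by $2\pi$, is $f_\theta(\omega)=|1-\sum_j\theta_je^{ij\omega}|^{-2}$. It takes values in $[1/4,(1-b)^{-2}]$, which gives the eigenvalue bounds.

The moving average coefficients are $\beta=\sum_{l\ge0}\theta^{*l}$, where $*$ denotes convolution. Each product contributing to $(\theta^{*l})_j$ has an index of at least $j/l$, so $|(\theta^{*l})_j|\le lB(j/l)^{-a}b^{l-1}$. Summing over $l$ gives $|\beta_j|\le Cj^{-a}$. Then $|r_j|\le\|\beta\|_1\sup_{i\ge j}|\beta_i|\le Cj^{-a}$, proving (i).

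For (ii), note that $|f_\theta-f_{\tilde\theta}|\le C|\sum_j(\theta_j-\tilde\theta_j)e^{ij\omega}|$. Taking the supremum gives the operator bound. Parseval's identity gives $\|\Gamma_\theta-\Gamma_{\tilde\theta}\|_F^2\le Cl\|\theta-\tilde\theta\|^2$, and (B.1) applies.

For (iii), $D_p$ is a Gaussian projection residual, hence independent of $V_{1:p}$. Optimality of the projection and (i) give
$$\tfrac14\|\theta-\theta^{(p)}\|^2\le\operatorname{Var}(D_p)\le\operatorname{Var}\Big(\sum_{j>p}\theta_jV_j\Big)\le C\|\theta_{>p}\|^2.$$
The $\ell^1$ bound follows from the Cauchy–Schwarz inequality on the first $p$ coordinates. ∎

**Proof of Lemma 2.** Any two of the blocks $E_1$, $E_2$ and $V_{1:m}$ are more than $n$ periods apart. Their cross-covariance matrix thus has squared Frobenius norm at most $\sum_{j>n}jr_j^2\le CT^{2-2a}$.

The conditional mean of $(E_1,E_2)$ consequently has squared norm at most $CT^{2-2a}\|v\|^2\le CK_0T^{3-2a}$, which tends to zero. The conditional covariance differs from the block diagonal one by $O(T^{1-a})$ in Frobenius norm. Apply (B.1) and Pinsker's inequality. ∎

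**Proof of Lemma 3.** For filters $S_t=\sum_j u_jX_{t-j}$ and $W_t=\sum_j w_jX_{t-j}$ we have
$$\operatorname{Var}\Big(\sum_{t=1}^NS_tW_t\Big)\le CN\|u\|^2\|w\|_1^2. \tag{B.2}$$
Indeed, write $S_{1:N}=A_1\chi$ and $W_{1:N}=A_2\chi$ with $\chi$ standard Gaussian. The variance is at most $2\|A_1'A_2\|_F^2\le2\|A_1\|_F^2\|A_2\|_{op}^2$. Lemma 1(i) gives $\|A_1\|_F^2\le CN\|u\|^2$ and $\|A_2\|_{op}^2\le C\|w\|_1^2$.

Write $\Gamma=\Gamma_\theta$, $e_t=X_t-\theta^{(p)\prime}Z_t$ and $\hat z=N^{-1}\sum_t Z_te_t$. Then $\mathbb E\hat z=0$ and $\hat\theta-\theta^{(p)}=\hat\Gamma^{-1}\hat z$. The filter defining $e_t$ has bounded $\ell^1$ norm by Lemma 1(iii). For every $w\in\mathbb R^p$, (B.2) therefore gives
$$\mathbb E(w'\hat z)^2\le C\|w\|^2/T,\qquad\mathbb E\|(\hat\Gamma-\Gamma)w\|^2\le Cp\|w\|^2/T.$$
Summing over unit vectors yields $\mathbb E\|\hat z\|^2\le Cp/T$ and $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le Cp^2/T\to0$. This proves the first two claims in (i). With $w=\Gamma^{-1}u$,
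$$u'(\hat\theta-\theta^{(p)})=w'\hat z-w'(\hat\Gamma-\Gamma)\hat\Gamma^{-1}\hat z=w'\hat z+O_p(\|u\|p/T).$$
Since $p=o(\sqrt T)$, the remainder is $o_p(\|u\|/\sqrt T)$, and (i) follows.

For (ii), the difference $e_t-\varepsilon_t$ is uncorrelated with $Z_t$, and its filter has $\ell^1$ norm at most $Cp^{1-a}\to0$. By (B.2),
$$\sqrt N\,w'\hat z=N^{-1/2}\sum_t(w'Z_t)\varepsilon_t+o_p(\|u\|).$$
The sum is a martingale with conditional variance $w'\hat\Gamma w=(1+o_p(1))\,w'\Gamma w$. The fourth moments of its increments add up to $9(w'\Gamma w)^2/N$. The martingale central limit theorem therefore applies along any sequence of $\theta$, $p$ and $u$. Finally, $u'\hat\Gamma^{-1}u/w'\Gamma w\overset p\to1$. ∎

**Proof of Lemma 4.** A stationary Gaussian series has the same law as its reversal. Under $\theta=\theta(\xi)$, the conditional law of $V_t$ given $V_{1:t-1}$ is thus $N(\sum_j\theta_jV_{t-j},1)$ for $t>2q$. Also $\psi_{T+1}=\theta'V_{1:2q}$. Expectations below are under $M$.

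*Step 1: shifting the parameter.* Put
$$\eta=\sqrt{\nu/q}\le1,\qquad s=(\operatorname{sign}V_j)_{j\in J},\qquad\xi^\pm=\xi\pm\eta s,\qquad\theta^\pm=\theta(\xi^\pm).$$
The difference $h=\theta^+-\theta$ is a function of $(\xi,V_{1:2q})$. It satisfies $\|h\|^2\le\tau^2\nu$ and $\|h\|_1^2\le\tau^2q\nu$.

Let $M^+$ be the law of $(\xi^+,\mathbf D)$. We write $(\zeta,\mathbf d)$ for a generic point, $\varphi$ for the density of $\xi$, and $\pi_\theta$ for densities under $\mathbb P_\theta$. For fixed data, $\xi\mapsto\xi^+$ is a translation. Hence $M^+$ has density $\varphi(\zeta-\eta s)\,\pi_{\theta(\zeta-\eta s)}(\mathbf d)$, while $M$ has density $\varphi(\zeta)\,\pi_{\theta(\zeta)}(\mathbf d)$.

*Step 2: two divergence bounds.* Split $\mathrm{KL}(M^+\|M)=\mathrm{KL}_1+\mathrm{KL}_2$ by the chain rule. Here $\mathrm{KL}_1$ is the divergence for $(\zeta,V_{1:2q})$, and $\mathrm{KL}_2$ is the expected conditional divergence for the remaining data. We have
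$$\mathrm{KL}_1=\mathbb E\log\frac{\varphi(\xi)}{\varphi(\xi^+)}+\mathbb E\log\frac{\pi_\theta(V_{1:2q})}{\pi_{\theta^+}(V_{1:2q})}.$$
Given $\xi$, the vector $s$ has mean zero, so the first term is $\mathbb E[\eta\,\xi's]+\nu/2=\nu/2$. By Lemma 1(i) and (ii), the second logarithm is at most $C\|h\|_1(q+\|V_{1:2q}\|^2)$. Its expectation is at most $C\tau q^{3/2}\sqrt\nu$. Since $\tau\le q^{-3/2}$,
$$\mathrm{KL}_1\le\nu/2+C\sqrt\nu. \tag{B.3}$$

The backward recursion gives
$$\mathrm{KL}_2=\frac12\sum_{t=2q+1}^T\mathbb E\Big(\sum_jh_jV_{t-j}\Big)^2+\mathbb E\log\frac{\pi_\theta(Y_{1:T})}{\pi_{\theta^+}(Y_{1:T})}.$$
The last term is at most $CT\tau^2\nu$ by Lemma 1(ii). Given $(\xi,V_{1:2q})$, the vector $h$ is fixed, and $V_{1:T}$ has some mean $\mu$ and covariance at most $\Gamma_\theta$. The conditional expectation of the sum is therefore at most $CT\|h\|^2+\|h\|_1^2\|\mu\|^2$.

Given $\xi$, the vector $\mu$ is centered, and its covariance is at most $\Gamma_\theta$ and has rank at most $2q$. Hence $\mathbb E\|\mu\|^2\le Cq$. As $q^2\le T$, we conclude that
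$$\mathrm{KL}_2\le C\tau^2\nu(T+q^2)\le C\epsilon. \tag{B.4}$$

*Step 3: the shifted targets are covered.* Let $\mathcal A=\{\theta(\zeta)'V_{1:2q}\notin I\}$. Let $\mathcal B$ be the set of $(\zeta,V_{1:k})$ on which $M[\mathcal A\mid\zeta,V_{1:k}]>1/8$. By assumption $M[\mathcal B]\le\delta$. We claim that $M^+[\mathcal A]\le0.2$ if $\epsilon$ is small enough.

Under (A), we have $M[\mathcal A]\le1/8+1/16$ and $\mathrm{KL}(M^+\|M)\le C\sqrt\epsilon$. Pinsker's inequality proves the claim.

Under (B), $k\ge2q$, so the expected conditional divergence given $(\zeta,V_{1:k})$ is at most $\mathrm{KL}_2$. Applying Pinsker's inequality conditionally gives
$$M^+[\mathcal A]\le1/8+M^+[\mathcal B]+\sqrt{\mathrm{KL}_2/2}. \tag{B.5}$$
If $\delta=0$, then $M^+[\mathcal B]=0$ by absolute continuity. If $\delta>0$, let $\mathrm{kl}(x,y)$ be the divergence between Bernoulli laws with means $x$ and $y$. Data processing, (B.3) and (B.4) give
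$$\mathrm{kl}\big(M^+[\mathcal B],M[\mathcal B]\big)\le C\sqrt\epsilon\,\log(1/\delta).$$
The ratio $\mathrm{kl}(0.07,\delta)/\log(1/\delta)$ is continuous and positive on $(0,1/16]$, and it tends to $0.07$ as $\delta\to0$. It is therefore bounded away from zero. By monotonicity of $\mathrm{kl}$, a small enough $\epsilon$ forces $M^+[\mathcal B]\le0.07$. The claim now follows from (B.4) and (B.5).

By the definition of $M^+$, the claim says that $M[\theta^{+\prime}V_{1:2q}\notin I]\le0.2$. The same argument applies to $\theta^-$. With $M$-probability at least $0.6$, the interval thus contains both $\theta^{+\prime}V_{1:2q}$ and $\theta^{-\prime}V_{1:2q}$.

*Step 4: the shifted targets are far apart.* Their difference is
$$\tau\sum_{j\in J}|V_j|\,\{\tanh(\xi_j+\eta)-\tanh(\xi_j-\eta)\}.$$
Given $\xi$, each $V_j$ is Gaussian with variance at least one. By Markov's inequality, with probability at least $0.999$, at most $0.1q$ indices in $J$ have $|V_j|\le10^{-4}$. For $q\ge q_0$, with probability at least $0.999$, at least $0.6q$ indices have $|\xi_j|\le1$.

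On both events, at least $q/2$ terms of the sum exceed $2\cdot10^{-4}\eta\tanh'(2)$, and all terms are nonnegative. The difference is then at least $c_0\tau\eta q=c_0\tau\sqrt{q\nu}$. Combining this with Step 3 completes the proof. ∎

**Proof of Lemma 5.** Put $g=\theta(\xi)-\theta^0$. Let $Q_g$ be the law of a series $V_{1:T}$ whose first $2q$ values have their stationary law under $\theta^0$ and whose later values follow the recursion with coefficients $\theta^0+g$.

The stationary law under $\theta(\xi)$ differs from $Q_g$ only in the initial block. By Lemma 1(ii), their total variation distance is at most $Cq\tau$, which tends to zero. It thus suffices to compare the mixture of $Q_g\otimes Q_g$ with $Q_0\otimes Q_0$.

Let $\mathcal L_g=dQ_g/dQ_0$, and let $A_g$ be the matrix that maps $V_{1:T}$ to $(\sum_jg_jV_{t-j})_{t>2q}$. Then $\|A_g\|_{op}\le q\tau$ and $\|A_g\|_F^2\le Tq\tau^2$. Let $\tilde g$ be an independent copy of $g$. Completing the square gives
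$$\mathcal L_g\mathcal L_{\tilde g}=\mathcal L_{g+\tilde g}\exp(V_{1:T}'HV_{1:T}),\qquad H=\tfrac12(A_g'A_{\tilde g}+A_{\tilde g}'A_g).$$

Under $Q_{g+\tilde g}$ the series is centered Gaussian with covariance
$$\Sigma=(\mathrm{Id}-F)^{-1}\operatorname{diag}(\Gamma_{\theta^0},\mathrm{Id})\,(\mathrm{Id}-F')^{-1},$$
where $F$ is the strictly lower triangular matrix of the recursion. Let $F_0$ and $\Sigma_0$ be the corresponding matrices under $Q_0$. Since $\|F_0\|_{op}\le b<1$ and $\|F-F_0\|_{op}\le2q\tau\to0$, we have $\|\Sigma-\Sigma_0\|_{op}\le Cq\tau$.

Also $\|H\|_{op}\to0$ and $\|H\|_F^2\le Tq^3\tau^4$. The formula for the moment generating function of a Gaussian quadratic form now gives
$$\log\mathbb E_{Q_0}[\mathcal L_g\mathcal L_{\tilde g}]\le\operatorname{tr}(\Sigma H)+C\|H\|_F^2\le(T-2q)\,g'\Gamma_{\theta^0}\tilde g+CTq^2\tau^3.$$
The assumption on $q$ says that $T\le q^{2a-1/2}$. Hence $Tq^2\tau^3\le q^{3/2-a}\to0$.

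The coordinates of $g$ are independent, symmetric and bounded by $\tau$. Applying Hoeffding's lemma given $\tilde g$, the chi-square divergence of the mixture from $Q_0\otimes Q_0$ satisfies
$$1+\chi^2=\mathbb E_{g,\tilde g}\big(\mathbb E_{Q_0}[\mathcal L_g\mathcal L_{\tilde g}]\big)^2\le\exp\{CT^2q\tau^4+o(1)\}\le\exp\{C\kappa^4+o(1)\}.$$
The total variation distance is at most $\sqrt{\chi^2}/2$, so a sufficiently small $\kappa$ proves the lemma. ∎
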